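# The Shattering Threshold of Noisy Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse subspace clustering (SSC) groups points near a union of subspaces by means of a graph that links each point to those selected by its Lasso regression. Wang, Wang and Singh showed that the components of this graph stay large under very small adversarial noise, and designed a data set on which a small perturbation breaks them apart. We ask how much noise an adversary needs to break apart *typical* data. For $d^{1+o(1)}$ points drawn uniformly from $d$-dimensional subspaces, there is a sharp threshold at noise norm $\xi_*=(\log d/d)^{1/4}$. Below it, almost every point lies in a component of size $\Omega(d)$, whatever the adversary does. Above it, the adversary can turn the graph into any prescribed disjoint union of cliques of size about $\sqrt{d/\log d}$. The threshold does not depend on the arrangement of the subspaces, and it is the same throughout the usual range of the tuning parameter. On such data the earlier guarantee requires noise $O(\xi_*^4)$.

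## 1 INTRODUCTION

Images of a face under varying light, or feature trajectories of a rigid object, lie close to a linear subspace. Subspace clustering seeks to sort a mixture of such data by subspace. Sparse subspace clustering [4] regresses each point on the others with an $\ell_1$ penalty, joins the point to those that receive nonzero coefficients, and partitions the resulting graph.

The method can fail in two ways. An edge may join different subspaces, which the self-expressiveness property (SEP) rules out. Or a cluster may fall into many pieces, which is the graph connectivity problem [7]. Wang, Wang and Singh [15] treated the second failure under adversarial noise. They proved that every component has more than $d$ points when the noise is small compared with a restricted eigenvalue of the data, so that components can be merged by their spans. They also constructed points that a small perturbation splits into pairs.

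Those points are close to degenerate by design. Random points in high dimension are nearly orthogonal, and making two of them parallel takes noise of constant size. On the other hand, the guarantee in [15] covers only noise $O(\log d/d)$ for random points. Where between these extremes does the graph fall apart?

We locate the transition exactly, at $(\log d/d)^{1/4}$. The optimal attack creates no close pairs. It plants linear dependencies among groups of roughly $\sqrt{d/\log d}$ points, and each point then prefers its own group to all other data. Most of our work goes into proving that no attack is cheaper, even for an adversary who sees all the data.

### 1.1 Problem setup and notations

We use the semi-random model of [9]. Fix arbitrary $d$-dimensional subspaces $\mathcal S^{(1)},\dots,\mathcal S^{(L)}\subseteq\mathbb R^n$ and a partition of $[N]$ into clusters $K_1,\dots,K_L$. The columns $x_i$ of $X$ are independent, and $x_i$ is uniform on the unit sphere of $\mathcal S^{(\ell)}$ for $i\in K_\ell$. Throughout,
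$$d\to\infty,\qquad |K_\ell|\ge d,\qquad N=d^{1+o(1)}.$$
This includes the standard case of a fixed number of clusters with a fixed number of points per dimension. "W.h.p." means with probability tending to one.

We observe $Y=X+E$. The columns $\varepsilon_i$ of $E$ satisfy $\|\varepsilon_i\|\le\xi$ and may depend on $X$ in any way. For each $i$, let $c_i$ be any solution of
$$\min_{c\in\mathbb R^N}\ \tfrac12\|y_i-Yc\|^2+\lambda\|c\|_1\quad\text{with the $i$th entry of $c$ equal to }0.\tag{1.1}$$
The *similarity graph* joins $i$ and $j$ if $c_{ij}\ne0$ or $c_{ji}\neq0$. SEP says that no edge joins different clusters. We put
$$t_*=\sqrt{\frac{\log d}{d}},\qquad \xi_*=\sqrt{t_*}.$$
For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\sigma_j$ is the $j$th largest singular value. Index sets in subscripts denote submatrices.

## 2 RELATED WORK

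Most of the theory of SSC concerns SEP. It was established for noiseless data in [4, 9], for random noise in [10, 16], and for adversarial noise in [16, 14]. These results allow a cluster to be disconnected. Nasihatkon and Hartley [7] showed that this can happen without noise once $d\ge4$. Correct clustering has been proved for other neighborhood rules [5, 8] and, under geometric conditions, for affine SSC [6].

Two results bound the sizes of noisy SSC components from below, and both do so by bounding the support of $c_i$. Soltanolkotabi, Elhamifar and Candès [10] treat Gaussian noise. Wang, Wang and Singh [15] treat adversarial noise, and theirs is the closest work to ours. They assume SEP and $\xi<\rho^2\sigma/(16(1+\rho))$. Here $\rho$ is the inradius of a cluster, and $\sigma\le1$ is the least singular value over its $d$-point subsets. In our model $\rho\le\max_{i\ne j}|\langle x_i,x_j\rangle|=O(t_*)$.

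**Table 1.** Results for adversarial noise, specialized to our model. Those of [15, 16] also apply to deterministic data.

| Source | Noise level | Conclusion |
|---|---|---|
| [16] | $O(\log d/d)$ | SEP, for separated subspaces |
| [15] | $O(\sigma\log d/d)$ | given SEP, all components exceed $d$ points |
| Theorem 3.1 | below $(\log d/d)^{1/4}$ | almost all points are in components of size $\Omega(d)$ |
| Theorem 3.2 | above $(\log d/d)^{1/4}$ | all components can have size $o(\sqrt d)$ |

Our attack is verified by a dual certificate, as in [9, 16]. Its first step shrinks the large entries of a Gram matrix, a device familiar from frame design [13]. The converse uses restricted invertibility [2, 11] and standard facts about Gaussian processes.

## 3 THE SHATTERING THRESHOLD

We begin with a simple observation that determines what can be hoped for. We then state the main guarantee and prove that it is sharp.

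### 3.1 Cutting off one point

**Proposition 3.1.** *W.h.p. there is noise with $\xi=O(t_*)$ that isolates vertex $1$ for every $\lambda>0$.*

*Proof.* Take $y_1=x_1$ and $y_j=x_j-\langle x_j,x_1\rangle x_1$ for $j\ne1$. The noise is $O(t_*)$ by Proposition A.1. Since $y_1$ is orthogonal to every other point, $c_1=0$. A nonzero coefficient on $y_1$ in any other regression increases both terms of (1.1). ∎

At larger noise levels, therefore, a guarantee must allow some exceptional points.

### 3.2 Below the threshold

**Theorem 3.1.** *For every $\beta\in(0,1/2)$ there is $\delta>0$ with the following property. Let $\lambda\ge d^{-1/2-\delta}$. W.h.p., the statements below hold simultaneously for all noise matrices and all choices of minimizers.*

*(a) If $\max(\xi^2,\lambda)\le(1-\beta)t_*$, then all but $d^{1-\delta}$ points lie in components with more than $\delta d$ vertices.*

*(b) If $\max(\xi^2,\lambda)\le(1-\beta)t_*/\sqrt2$, then all but $d^{1-\delta}$ points lie in at most $L$ components. Each of these contains all but $d^{1-\delta}$ points of some cluster.*

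*(c) If $N=O(d)$, $\lambda=\Omega(d^{-1/2})$ and $\|E\|=O(1)$, then the hypothesis of (a) gives the conclusion of (b).*

The proof is in Appendix B.

**Remark 1.** The choice $\lambda\asymp d^{-1/2}$ recommended in [10] is covered, with any constant. Normalizing the columns of $Y$ is covered too, since it changes the bound $\xi$ by a factor $1+o(1)$.

**Remark 2.** The theorem concerns over-segmentation only. It neither assumes nor proves SEP. If SEP does hold in (b) or (c), the $L$ largest components label all but $d^{1-\delta}$ points correctly, without any merging.

**Remark 3.** The value $\xi_*$ balances two costs. Making $k$ points sum to zero moves each by about $k^{-1/2}$, and their regressions then ignore inner products below $1/k$. Suppose $\xi^2=1/k=\sqrt\gamma\,t_*$. Each point has about $d^{1-\gamma/2}$ inner products above this level, and suppressing them costs about $d^{-\gamma/2}$ in squared noise. The budget is about $d^{-1/2}$, so the adversary needs $\gamma>1$.

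**Remark 4.** The main step of the proof is Lemma B.3. It shows that, up to a factor $d^{O(\delta)}$, the residual matrices obtainable from sparse solutions have Gaussian width at most $d^{5/4}$. This is also the order of the width of the set of noise matrices. The bound holds even though the noise can destroy the restricted isometry property of the dictionary.

### 3.3 Above the threshold

**Theorem 3.2.** *Let $\beta\in(0,1/2)$. Before the data are drawn, fix any partition of $[N]$ into blocks with sizes between $(1-\beta)/t_*$ and $(1-\beta/2)/t_*$. W.h.p. there is a matrix $Y$ with unit columns such that $\xi\le(1+\beta)\xi_*$, $\|E\|=O(\sqrt{N/d})$, and:*

*(a) for every $\lambda>0$, no edge joins different blocks;*

*(b) for every $0<\lambda\le t_*/2$, every block is a clique.*

*Proof.* As explained in Appendix A, we may take the $x_i$ Gaussian. Then $H=X^\top X-I$ has entries bounded by $\mu=O(t_*)$. All error terms below are uniform in the indices.

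*Step 1: suppress large inner products.* Put $t=(1+\beta/4)t_*$ and $\gamma=(1+\beta/4)^2>1$. Let $W$ have zero diagonal and entries $W_{ij}=\operatorname{sign}(H_{ij})(|H_{ij}|-t)_+$. By Proposition A.2(i), its columns have $\ell_1$ norm at most $\vartheta=d^{(1-\gamma)/2+o(1)}$.

Set $X'=X(I-W/2)$. This moves each point by at most $\|X\|\sqrt{\vartheta\mu}=o(d^{-1/4})$. Expanding the product gives
$$H':=X'^\top X'-I=H-W+O(\vartheta\mu)\quad\text{entrywise}.$$
Hence $|H'_{ij}|\le t+o(t_*)$ for $i\ne j$. Moreover, w.h.p. every block $J$ and index $l$ satisfy
$$\Big|\sum_{j\in J}H'_{lj}\Big|=o(1),\qquad \sum_{j\in J}(H'_{lj})^2=o(t_*),\qquad \|H'_{JJ}\|=o(1).\tag{3.1}$$
To see this for $H$, condition on $x_l$. The $H_{lj}$ with $j\ne l$ are then independent centered Gaussians of variance at most $2/d$, and $|J|/d=o(t_*)$. Tail bounds give the first two estimates, and Proposition A.1(ii) gives the third. The estimates pass to $H'$ because $\vartheta=o(1)$ and $|J|\mu=O(1)$.

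*Step 2: center the blocks.* For a block $J$ of size $k$ and $i\in J$, define
$$\bar x_J=\frac1k\sum_{j\in J}x'_j,\qquad u_i=x'_i-\bar x_J,\qquad y_i=u_i/\|u_i\|.$$
By (3.1), $\langle x'_l,\bar x_J\rangle=(\mathbf 1_{l\in J}+o(1))/k$ for every $l$. Averaging over a block $J'$ gives $\langle\bar x_{J'},\bar x_J\rangle=(\mathbf 1_{J'=J}+o(1))/k$. Thus $\|u_i\|=1+O(t_*)$, and the total displacement of each point is $(1+o(1))k^{-1/2}\le(1+\beta)\xi_*$. Also $\|Y\|=O(\|X\|)$, which bounds $\|E\|$.

Distinct points in a block have inner product $O(t_*)$. For $j\in J$ and $l\notin J$ we have $\langle y_j,y_l\rangle=H'_{jl}+o(t_*)$, so
$$|\langle y_j,y_l\rangle|\le t+o(t_*),\qquad \|Y_J^\top y_l\|=o(k^{-1/2}).\tag{3.2}$$
Centering is an orthogonal projection of the coefficient space. By (3.1), all nonzero singular values of $Y_J$ are therefore $1+o(1)$.

*Step 3: verify optimality.* For $i\in J$, solve (1.1) using only the points of $J$. Write the residual as $\lambda\nu$, where $\nu\in\operatorname{Range}(Y_J)$. Optimality gives $|\langle\nu,y_j\rangle|\le1$ for $j\in J\setminus\{i\}$. Since $\sum_{j\in J}u_j=0$, the number $g=\langle\nu,y_i\rangle$ satisfies $|g|\le(1+o(1))k$.

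Put $\nu'=\nu-gy_i$. Every entry of $Y_J^\top\nu'$ is $O(1)$, so $\|\nu'\|=O(\sqrt k)$. For $l\notin J$, the projection of $y_l$ onto $\operatorname{Range}(Y_J)$ has norm $o(k^{-1/2})$ by (3.2). Consequently
$$|\langle\nu,y_l\rangle|\le kt+o(1)\le1-\beta/4+o(1)<1.$$
The restricted solution thus solves the full problem. All Lasso minimizers have the same residual, so the strict inequality forces all of them to be supported in $J$. This proves (a).

For (b), suppose $c_{ij}=0$ for some $j\in J\setminus\{i\}$. The residual is then a combination of $(u_l)_{l\in J}$ with coefficient $1+o(1)$ at $i$ and $0$ at $j$. After centering, the coefficient vector has norm at least $1/\sqrt2-o(1)$, and by (3.1) so does the residual. But $\|\lambda\nu\|\le(1+o(1))\lambda k\le1/2+o(1)$, a contradiction. ∎

**Remark 5.** If the blocks are chosen inside clusters, SEP holds, yet no component has the $d$ points that the merging algorithm of [15] needs. The blocks can also be chosen without regard to the clusters. The edge set in (b) then carries no information about the labels.

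**Remark 6.** The upper limit on $\lambda$ in Theorem 3.1(a) is also sharp. If $\lambda\ge(1+\beta)t_*$, Step 1 alone brings all inner products between distinct points below $\lambda$, and the graph is empty.

## 4 CONCLUSION

For semi-random data with nearly linearly many points, the least adversarial noise that destroys all components of size $\Omega(d)$ is $(1+o(1))(\log d/d)^{1/4}$. At that level the size of the largest component that can be guaranteed drops from $\Omega(d)$ to $o(\sqrt d)$.

Two questions remain. The bound of $L$ on the number of large components is proved up to $\xi_*$ under the conditions of Theorem 3.1(c), but only up to $2^{-1/4}\xi_*\approx0.84\,\xi_*$ in general. We do not know whether this loss is real. Second, the calculation in Remark 3 suggests the threshold $((2a-1)\log d/d)^{1/4}$ for $d^a$ points per cluster. Our proof needs $\|X\|$ to be small and does not cover $a>1$.

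## References

[1] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.

[2] J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 1987.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] E. Elhamifar and R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. *IEEE TPAMI*, 2013.

[5] R. Heckel and H. Bölcskei. Robust subspace clustering via thresholding. arXiv:1307.4891.

[6] C.-G. Li, C. You and R. Vidal. On geometric analysis of affine sparse subspace clustering. arXiv:1808.05965.

[7] B. Nasihatkon and R. Hartley. Graph connectivity in sparse subspace clustering. *CVPR*, 2011.

[8] D. Park, C. Caramanis and S. Sanghavi. Greedy subspace clustering. *NIPS*, 2014.

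[9] M. Soltanolkotabi and E. Candès. A geometric analysis of subspace clustering with outliers. *Annals of Statistics*, 2012.

[10] M. Soltanolkotabi, E. Elhamifar and E. Candès. Robust subspace clustering. *Annals of Statistics*, 2014.

[11] D. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. arXiv:0911.1114.

[12] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. arXiv:1506.04711.

[13] J. Tropp, I. Dhillon, R. Heath and T. Strohmer. Designing structured tight frames via an alternating projection method. *IEEE Transactions on Information Theory*, 2005.

[14] M. Tsakiris and R. Vidal. Theoretical analysis of sparse subspace clustering with missing entries. arXiv:1801.00393.

[15] Y. Wang, Y.-X. Wang and A. Singh. Graph connectivity in noisy sparse subspace clustering. *AISTATS*, 2016. arXiv:1504.01046.

[16] Y.-X. Wang and H. Xu. Noisy sparse subspace clustering. *Journal of Machine Learning Research*, 2016.

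## Appendix A: PROPERTIES OF THE DATA

We make two reductions. First, write $x_i=g_i/\|g_i\|$ with $g_i\sim\mathcal N(0,P_i/d)$, where $P_i$ projects onto the subspace of point $i$. W.h.p. every $\|g_i-x_i\|$ is $O(t_*)=o(\xi_*)$, and the matrix of differences has norm $o(1)$. We charge these differences to the noise and assume $x_i=g_i$.

Second, the subspaces span at most $Ld\le N$ dimensions. An orthogonal map fixing this span moves the rest of $Y$ into at most $N$ further fixed dimensions, and it preserves the graph. So we may assume $n\le2N$.

We write $a\lesssim b$ if $a\le d^{C\delta}b$ for all large $d$, where $C$ is an absolute constant. Fixed constants, powers of $\log d$ and $N/d$ are all $\lesssim1$. The number $\delta$ is chosen last, sufficiently small in terms of the other fixed parameters. Set
$$s=\lfloor\delta d\rfloor,\qquad s_1=\lfloor d/\log^2d\rfloor,\qquad \omega=d^{80\delta},\qquad H=X^\top X-I.$$

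**Proposition A.1.** *(i) For a suitable constant $C$, with probability $1-O(d^{-20})$ we have $\max_{i,j}|H_{ij}|\le\mu:=Ct_*$ and $\|X\|\le C\sqrt{N/d}$.*

*(ii) W.h.p. $\|Xv\|=(1+o(1))\|v\|$ uniformly over $s_1$-sparse $v$, and every $v\in\mathbb R^N$ satisfies*
$$\big|\|Xv\|-\|v\|\big|\le o(1)\|v\|+3\|v\|_1/\sqrt{s_1}.\tag{A.1}$$

*Proof.* The entry bounds are Gaussian and chi-square tail bounds. For unit $u,v$, the variable $u^\top Xv$ is Gaussian with variance at most $1/d$, and a net bounds $\|X\|$.

For unit $v$, the Gaussian vector $Xv$ has covariance at most $I/d$ and trace one. Concentration and a net of size $e^{O(s_1\log d)}=e^{o(d)}$ give the sparse statement, as in [1]. For (A.1), split $v$ into pieces of $s_1$ entries in decreasing order of magnitude. The Euclidean norms of all pieces after the first sum to at most $\|v\|_1/\sqrt{s_1}$. ∎

**Proposition A.2.** *Fix $\gamma\in(0,2)$, and put $t=\sqrt\gamma\,t_*$ and $q=d^{-\gamma/2}$. Let $W=W^{(t)}$ have zero diagonal and entries $\operatorname{sign}(H_{ij})(|H_{ij}|-t)_+$. W.h.p.:*

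*(i) each column of $W$ has at most $6qN$ nonzero entries;*

*(ii) $\|W\|\lesssim\sqrt q$;*

*(iii) if $\gamma<1$, then $\|W_{JQ}\|_F^2\gtrsim q|J||Q|/d$ for all disjoint subsets $J,Q$ of one cluster with $|J|,|Q|\ge d^{7/8}$.*

*Proof.* (i) Given $x_j$ with $\|x_j\|^2\le1+\mu$, the events $|H_{ij}|>t$ for $i\neq j$ are independent. Each has probability at most $3q$. By Chernoff's bound, the claim for column $j$ fails with probability $e^{-\Omega(qN)}$.

(ii) We decouple as in [2]. The matrix $W$ is four times the average, over $S\subseteq[N]$, of $W_{S,S^c}$ padded with zeros. Fix $S$ and condition on $X_{S^c}$ satisfying the bounds of Proposition A.1(i). The rows $w_i$ of $W_{S,S^c}$ are independent and, by symmetry, centered. For a unit vector $a$, the Gaussian Poincaré inequality gives
$$\mathbb E\langle a,w_i\rangle^2\le\frac1d\,\mathbb E\Big\|\sum_{j\in S^c}a_j\mathbf 1_{|H_{ij}|>t}\,x_j\Big\|^2\le\frac{3q\|X_{S^c}\|^2}{d}.$$
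So $\|\sum_i\mathbb Ew_iw_i^\top\|\lesssim q$. Outside an event of probability $O(d^{-20})$, we also have $\max_i\|w_i\|^2\le6qN\mu^2\lesssim q$. The exceptional events contribute $o(q)$ to the second moments by Cauchy–Schwarz, since $\mathbb E\|H\|_F^4=O(N^4)$. Lemma C.2 now gives $\mathbb E\|W\|\lesssim\sqrt q$, and Markov's inequality finishes the proof.

(iii) Condition on $X_Q$ satisfying the same bounds. Each $|H_{ji}|$ exceeds $t+1/(\sqrt d\log d)$ with probability $\gtrsim q$. Thus $\mathbb E\|W_{JQ}\|_F^2\gtrsim q|J||Q|/d\ge d^{1/4}$. As a function of $X_J$, the norm $\|W_{JQ}\|_F$ is $\|X_Q\|$-Lipschitz. With probability $1-2e^{-2N}$, it therefore differs from its root mean square by $\lesssim1$. There are at most $3^N$ pairs $(J,Q)$. ∎

The next property concerns subspaces spanned by sparse vectors. The supports together may cover all of $[N]$.

**Proposition A.3.** *W.h.p. the following holds for all $k\ge1$. If $V\in\mathbb R^{N\times k}$ has independent $2s$-sparse columns and condition number at most $d^3$, then the projector $P_V$ onto its range satisfies $\|XP_V\|_F^2\ge k/\omega$.*

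*Proof.* Fix an $N\times k$ matrix $O$ with orthonormal columns and rows $o_i$. The Gaussian vector $XO\in\mathbb R^{nk}$ has covariance $\sum_io_io_i^\top\otimes P_i/d\preceq I/d$, of trace $k$. Eigenvalues below $1/(2n)$ contribute at most $k/2$ to the trace. Hence at least $kd/2$ eigenvalues are at least $1/(2n)$. The bound $\mathbb P(\chi^2_\nu\le x\nu)\le(ex)^{\nu/2}$ gives
$$\mathbb P\big(\|XO\|_F^2\le4k/\omega\big)\le\Big(\frac{32eN}{d\omega}\Big)^{kd/4}\le d^{-19\delta kd}.$$

Scale $V$ to have norm one, and round its entries to multiples of $d^{-7}$ to obtain $\tilde V$. There are at most $(3Nd^7)^{2sk}\le d^{18\delta kd}$ possible results, each of rank $k$. A union bound over these and over $k$ gives $\|XP_{\tilde V}\|_F\ge2\sqrt{k/\omega}$ for all of them. Finally, $\|P_V-P_{\tilde V}\|\le Nd^{-4}$, so $\|X(P_V-P_{\tilde V})\|_F\le\sqrt{k/\omega}$. ∎

## Appendix B: PROOF OF THEOREM 3.1

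We work on the events of Appendix A, using Proposition A.2 for finitely many values of $\gamma$. Assume throughout that $\xi\le\xi_*$ and $d^{-1/2-\delta}\le\lambda\le t_*$. The residual $r_i=y_i-Yc_i$ satisfies the optimality conditions
$$|\langle r_i,y_j\rangle|\le\lambda\quad(j\ne i),\qquad\langle r_i,Yc_i\rangle=\lambda\|c_i\|_1.\tag{B.1}$$
Comparison with $c=0$ gives $\|r_i\|\le2$ and $\|c_i\|_1\lesssim\sqrt d$.

Call a set *closed* if it is a union of components. Put $\alpha_i=\langle r_i,x_i\rangle/\|x_i\|^2$, and call $i$ *$t$-exposed* if $\alpha_i\ge\lambda/t$. We will show that a large closed set has many exposed points (Lemma B.2). We will also show that it cannot have many in a cluster of which it misses a substantial part (Lemma B.4).

Both steps use the fact that the sparse near-dependencies of $Y$ form an approximately low-rank family. Define
$$M=(1+\|X\|)^2N\xi_*^2,\qquad p_0=\lceil16\omega M\rceil+4,\qquad p=2p_0\lesssim\sqrt d.$$

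**Lemma B.1.** *(i) Let $\|Z-X\|_F^2\le M$. Let $D$ have at most $N$ columns, each $2s$-sparse and of norm at most $d$. If $F\ge\max(1,\|ZD\|_F)$, then $\sigma_j(D)^2\le32\omega F^2/j$ for $j\ge p_0$.*

*(ii) Let $B$ have at most $N$ columns, with $\|b_i\|_1\lesssim\sqrt d$ and $\|Yb_i\|\lesssim1$. Then $\sigma_j(B)^2\lesssim d/j$ for $j\ge p$.*

*Proof.* (i) Replace each column $v$ of $D$ by $l=\lfloor N\|Zv\|^2/F^2\rfloor+1$ copies of $v/\sqrt l$. This preserves $DD^\top$ and leaves at most $2N$ columns. Each new column $v$ has $\|Zv\|^2\le F^2/N$.

Suppose the bound fails at $j$. Apply Lemma C.1 to the matrix whose rows are the top $j$ right singular vectors of $D$. It selects $k=\lfloor j/4\rfloor\ge4\omega M$ columns of $D$, forming a matrix $V$ with
$$\sigma_k(V)^2\ge\frac{j\,\sigma_j(D)^2}{8N}>\frac{4\omega F^2}{N}.$$
The condition number of $V$ is at most $dN\le d^3$. Moreover,
$$\|ZP_V\|_F^2\le\frac{\|ZV\|_F^2}{\sigma_k(V)^2}<\frac{k}{4\omega},\qquad\|(Z-X)P_V\|_F^2\le M\le\frac k{4\omega}.$$
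Hence $\|XP_V\|_F^2<k/\omega$, contrary to Proposition A.3.

(ii) Let $\Pi$ project onto the left singular vectors of $E$ whose singular values exceed one. Its rank is at most $\|E\|_F^2$. The matrix $Z=(I-\Pi)Y$ therefore satisfies $\|Z-X\|_F^2\le M$ and $\|Z\|\le\|X\|+1$.

Write $B=B_1+B_2$, where $B_1$ keeps the $s$ largest entries of each column. The columns of $B_2$ have norm at most $\|b_i\|_1/\sqrt s\lesssim1$. Thus $\|B_2\|_F\lesssim\sqrt d$, and $\|ZB_1\|_F\le\|YB\|_F+\|Z\|\|B_2\|_F\lesssim\sqrt d$. Now use (i) for $B_1$, the bound $\sigma_l(B_2)^2\le\|B_2\|_F^2/l$, and $\sigma_j(B)\le\sigma_{\lceil j/2\rceil}(B_1)+\sigma_{\lceil j/2\rceil}(B_2)$. ∎

From now on, $m=d^{1-2\delta}$.

**Lemma B.2.** *Fix $\gamma,\kappa\in(0,1)$ and let $t=\sqrt\gamma\,t_*$. If $\max(\xi^2,\lambda)\le(1-\kappa)t$, then every closed set $T$ with $|T|\ge2m$ has at least $\kappa|T|/2$ points that are $t$-exposed.*

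*Proof.* We may take $\xi^2=(1-\kappa)t$. Let $U$ be the set of unexposed points of $T$. We may assume $|U|\ge|T|/2\ge m$.

For $i\in U$ put $a=\langle r_i,y_i\rangle$. Since $\lambda/t\gtrsim1$, we have $a\le(1+o(1))\lambda/t$. Hence $g:=\langle y_i,Yc_i\rangle=\|y_i\|^2-a\ge\kappa-o(1)$. By (B.1),
$$\lambda\|c_i\|_1=a-\|r_i\|^2\le a-\frac{a^2}{\|y_i\|^2}=\frac{ag}{\|y_i\|^2}.$$
So $b_i=c_i/g$ is supported in $T\setminus\{i\}$ and satisfies
$$\langle y_i,Yb_i\rangle=1,\qquad\|b_i\|_1\le\frac{1+o(1)}t,\qquad\|Yb_i\|=O(1).$$
As $\|Xb_i\|\le\|Yb_i\|+\xi\|b_i\|_1$, (A.1) gives $\|b_i\|\le(1+o(1))\xi/t$. Let $B$ have columns $b_i$, $i\in U$. Lemma B.1(ii) gives
$$\|B\|_*\le\sqrt p\,\|B\|_F+\sum_{j>p}\sigma_j(B)\lesssim d.$$

Since $|\langle\varepsilon_i,Yb_i\rangle|=o(1)$, summing the identities $\langle y_i,Yb_i\rangle=1$ yields
$$(1-o(1))|U|\le\sum_{i\in U}\langle x_i,Xb_i\rangle+\sum_{i\in U}\langle x_i,Eb_i\rangle.\tag{B.2}$$
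Off the diagonal, $H$ differs from $W^{(\kappa t/2)}$ by at most $\kappa t/2$ in each entry. So the first sum is at most
$$\frac{\kappa t}2\sum_i\|b_i\|_1+\|W^{(\kappa t/2)}\|\,\|B\|_*\le\Big(\frac\kappa2+o(1)\Big)|U|.$$
Here Proposition A.2(ii) makes the product of norms $\lesssim d^{1-\kappa^2\gamma/16}$, which is $o(m)$ for small $\delta$.

The second sum equals $\sum_{j\in T}\langle\varepsilon_j,X_Ub^j\rangle$, where $b^j$ is row $j$ of $B$. By (A.1) and Cauchy–Schwarz, it is at most
$$(1+o(1))\,\xi\sqrt{|T|}\,\|B\|_F+\frac{3\xi}{\sqrt{s_1}}\sum_i\|b_i\|_1\le(1-\kappa+o(1))\sqrt{|T||U|}.$$
Thus (B.2) gives $|U|/|T|\le\big((1-\kappa)/(1-\kappa/2)\big)^2+o(1)\le1-\kappa/2$. ∎

We next measure how far the adversary can steer the residuals. The Gaussian width of a set of matrices is $w(\mathcal R)=\mathbb E\sup_{R\in\mathcal R}|\langle R,\Gamma\rangle|$, where $\Gamma$ has independent standard normal entries.

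For $Q\subseteq T$, consider all noise of level at most $\xi_*$ on $T$, and regress each $y_i$, $i\in Q$, on $Y_{T\setminus\{i\}}$. Let $\mathcal R_{1/2}(T,Q)$ be the set of resulting matrices $R=(r_i)_{i\in Q}$. Let $\mathcal R_1(T,Q)$ be the subset obtained when all these regressions have $s$-sparse solutions. Both sets depend only on $X_T$.

**Lemma B.3.** *For all $Q\subseteq T$ and $\theta\in\{1/2,1\}$, we have $w(\mathcal R_\theta(T,Q))\lesssim d^{3/2-\theta/4}$.*

*Proof.* Extend $E$ by zero outside $T$. Let $A$ have columns $e_i-c_i$ for $i\in Q$, where $e_i$ is a coordinate vector. Then $R=YA$.

*Step 1: classify the attacks.* Fix $p\le j\le N$. Let $P$ and $\Pi$ project onto the top $j$ left singular vectors of $A$ and $R$ respectively, or onto the whole range if the rank is smaller. By Lemma B.1(ii) and $\|R\|_F^2\lesssim d$,
$$\|(I-P)A\|\lesssim\sqrt{d/j},\qquad\|(I-\Pi)R\|\lesssim\sqrt{d/j}.\tag{B.3}$$
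The four matrices $P,\Pi,EP,\Pi E$ have rank at most $j$ and norm at most $\sqrt d$. By rounding their rank factorizations, we can divide the pairs $(E,A)$ into $e^{O(jN\log d)}$ classes, within which all four agree to $d^{-10}$ in Frobenius norm.

Take $(E,A)$ and $(E',A')$ in one class. Put $\Delta=E-E'$ and $h=d^{3/4}/\sqrt j\ge1$. Then $\|\Delta\|_F\lesssim d^{1/4}$, while $\Delta P$, $\Delta P'$ and $\Pi\Delta$ have norm at most $d^{-9}$. By (B.3),
$$\|\Delta A\|_F,\quad\|\Delta A'\|_F,\quad\|\Delta^\top R\|_F\ \lesssim\ h.\tag{B.4}$$

*Step 2: compare residuals within a class.* The conditions (B.1) for the two restricted problems give
$$\langle r_i,Y(c_i'-c_i)\rangle+\langle r'_i,Y'(c_i-c'_i)\rangle\le0.$$
Sum over $i$, and use $YA'=R'+\Delta A'$ and $Y'A=R-\Delta A$. With $z=\|R-R'\|_F$ and $D=A'-A$, we get
$$z^2\le\langle R,\Delta A'\rangle-\langle R',\Delta A\rangle=\langle R-R',\Delta A\rangle+\langle R,\Delta D\rangle.\tag{B.5}$$
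The first form and (B.4) give $z^2\lesssim\sqrt d\,h$.

For $\theta=1$ we can do better, because $D$ has $2s$-sparse columns. Since $YD=R'-R+\Delta A'$, Lemma B.1(i) gives $\sigma_l(D)^2\lesssim(z+h)^2/l$ for $l\ge p$. Also $\|(I-P)D\|\lesssim\sqrt{d/j}$, by (B.3) and the closeness of $P$ to $P'$. Therefore
$$\|(I-P)D\|_F^2\le p\|(I-P)D\|^2+\sum_{l>p}\sigma_l(D)^2\lesssim(z+h)^2.$$
Now $\langle R,\Delta D\rangle=\langle\Delta^\top R,(I-P)D\rangle+o(1)$. The second form of (B.5) gives $z^2\lesssim h(z+h)$, and hence $z\lesssim h$.

*Step 3: chain over $j$.* We have found nets of $\mathcal R_\theta$ with log-cardinality $\lesssim jd$ and radius
$$z_j\lesssim d^{3/4}j^{-1/2}\quad(\theta=1),\qquad z_j\lesssim d^{5/8}j^{-1/4}\quad(\theta=1/2).$$
Write $R$ as a telescoping sum of its approximations for $j=p,2p,4p,\dots\le N$, plus a remainder. Apply the bound for the maximum of finitely many Gaussians to each term. The first approximation contributes $\lesssim\sqrt d\sqrt{pd}\lesssim d^{5/4}$ to the width. Each increment contributes $\lesssim z_j\sqrt{jd}\lesssim d^{3/2-\theta/4}$. The remainder contributes at most $z_j\sqrt{nN}$ with $j>N/2$, which obeys the same bound. There are $O(\log d)$ terms. ∎

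**Lemma B.4.** *Fix $\theta\in\{1/2,1\}$ and $0<\gamma<\theta$, and let $t=\sqrt\gamma\,t_*$. W.h.p. the following holds for every noise matrix, every closed $T$, and every $\ell$ with $|K_\ell\setminus T|\ge m$.*

- *If $\theta=1/2$, fewer than $m$ points of $T\cap K_\ell$ are $t$-exposed.*
- *If $\theta=1$, fewer than $m$ points of $T\cap K_\ell$ are $t$-exposed and have $\|c_i\|_0\le s$.*

*Proof.* Let $W=W^{(t)}$, $q=d^{-\gamma/2}$, $\eta=(\theta-\gamma)/8$ and $b=\lceil d^{1-\eta}\rceil$. These choices give
$$\sqrt q\,d^{1-\theta/4}\le bq\,d^{-\eta}.\tag{B.6}$$

*Step 1: two uniform estimates.* Fix an arbitrary set $T$, a set $Q\subseteq T\cap K_\ell$ of size $b$, and $J=K_\ell\setminus T$. There are at most $3^N$ choices. Condition on $X_T$, and let $P_Q$ project onto $\operatorname{Range}(X_Q)\subseteq\mathcal S^{(\ell)}$.

The matrix $W_{JQ}$ is determined by $P_QX_J$, which is independent of $(I-P_Q)X_J$. Condition on the former, and apply Lemma C.3 to the latter with $u=2N$. Take a union bound over $(T,Q)$, and then insert Proposition A.2(ii) and Lemma B.3. W.h.p., for all choices,
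$$\sup_{R\in\mathcal R_\theta(T,Q)}|\langle R,(I-P_Q)X_JW_{JQ}\rangle|\lesssim\sqrt q\,d^{1-\theta/4}.\tag{B.7}$$

For $R\in\mathcal R_\theta(T,Q)$, let $V(R)$ have columns $v_i=P_Qr_i-\alpha_ix_i$. The map $R\mapsto V(R)$ is an orthogonal projection, so it does not increase width. Let $\mathcal V$ consist of those $V(R)$ with
$$\|V(R)\|_F^2\le16b^2\|X_T\|^2/m.$$
This set depends only on $X_T$, and its radius is $\lesssim b/\sqrt d$.

Consider all $|J|\times b$ matrices that have at most $6qNb$ nonzero entries, each a multiple of $d^{-5}$ in $[-1,1]$. Let $u$ be the logarithm of their number plus $2N$, so that $u\lesssim qdb$. Conditioning only on $X_T$, apply Lemma C.3 to $X_J$ and each such matrix, and take a union bound. By Proposition A.2(i), the rounding of $W_{JQ}$ is among them, and the rounding error is negligible. So w.h.p., for all choices,
$$\sup_{V\in\mathcal V}|\langle V,X_JW_{JQ}\rangle|\lesssim\sqrt{\frac qd}\Big(d^{3/2-\theta/4}+\frac b{\sqrt d}\sqrt{qdb}\Big)\lesssim bq\,d^{-\eta/2}.\tag{B.8}$$

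*Step 2: choose the test points.* Suppose the lemma fails for a closed set $T$. Let $U\subseteq T\cap K_\ell$ consist of at least $m$ points of the stated kind. For a uniformly random $b$-subset $Q\subseteq U$,
$$\mathbb E\sum_{\substack{i,l\in Q\\ l\ne i}}\langle x_l,r_i-\alpha_ix_i\rangle^2\le\frac{b^2}{|U|^2}\cdot4|U|\,\|X_T\|^2\le\frac{4b^2\|X_T\|^2}{m}.$$
Choose $Q$ for which the sum obeys this bound. The omitted terms $l=i$ vanish, so the sum equals $\|X_Q^\top V\|_F^2$, where $V=V(R)$ and $R=(r_i)_{i\in Q}$. Proposition A.1(ii) gives $\|V\|_F\le2\|X_Q^\top V\|_F$. Since $T$ is closed, each $c_i$ with $i\in Q$ also solves the regression restricted to $T$. Hence $R\in\mathcal R_\theta(T,Q)$ and $V\in\mathcal V$.

*Step 3: contradict optimality.* By (B.1),
$$\sum_{j\in J,\,i\in Q}W_{ji}\langle r_i,y_j\rangle\le\lambda\sum_{j\in J,\,i\in Q}|W_{ji}|.$$
Substitute $y_j=x_j+\varepsilon_j$ and $r_i=\alpha_ix_i+v_i+(I-P_Q)r_i$. Since $W_{ji}H_{ji}=t|W_{ji}|+W_{ji}^2$ and $\alpha_i\ge\lambda/t$, we obtain
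$$\frac\lambda t\|W_{JQ}\|_F^2\le|\langle V,X_JW_{JQ}\rangle|+|\langle R,(I-P_Q)X_JW_{JQ}\rangle|+|\langle R,E_JW_{JQ}\rangle|.$$
The last term is at most $\|R\|_F\|E\|_F\|W\|\lesssim\sqrt q\,d^{3/4}$. By (B.6)–(B.8), the right side is $\lesssim bq\,d^{-\eta/2}$. By Proposition A.2(iii), the left side is $\gtrsim bq$. This is impossible when $\delta$ is small compared with $\eta$. ∎

**Proof of Theorem 3.1.** Take $\theta=1$ in (a) and (c), and $\theta=1/2$ in (b). Put $\kappa=\beta/2$ and $t=(1-\kappa)\sqrt\theta\,t_*$. Because $(1-\kappa)^2>1-\beta$, Lemma B.2 applies even after the Gaussian reduction.

In (a), call a component *bad* if it has at most $s$ points. In (b) and (c), call it bad if it misses at least $m$ points of every cluster. Bad components in (a) have the latter property too, since $|K_\ell|\ge d$. Let $T_0$ be the union of the bad components.

We claim that every closed $T\subseteq T_0$ with $|K_\ell\setminus T|\ge m$ contains fewer than $2m$ points of $K_\ell$ that are $t$-exposed. In (b), this follows directly from Lemma B.4. In (a), it follows because every point of $T_0$ has an $s$-sparse solution. In (c), Lemma B.4 with $\theta=1/2$ shows that fewer than $m$ points of $T\cap K_\ell$ are $(t_*/2)$-exposed. Each of the others satisfies, by (B.1),
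$$\lambda^2\|c_i\|_0\le\|Y^\top r_i\|^2\le\|Y\|^2\langle r_i,y_i\rangle=O(\lambda/t_*).$$
For these points $\|c_i\|_0=O(d/\sqrt{\log d})\le s$. Lemma B.4 with $\theta=1$ shows that fewer than $m$ of them are $t$-exposed, which proves the claim.

Suppose $|T_0|>d^{1-\delta}$. By Lemma B.2 and $L\le N/d=d^{o(1)}$, some set $T_0\cap K_\ell$ contains at least $5m$ points that are $t$-exposed. By the claim, each bad component contains fewer than $2m$ of them. Adding bad components one at a time, we reach a closed set that contains between $2m$ and $4m$ of them. This set misses at least $m$ points of $K_\ell$, contradicting the claim.

Therefore $|T_0|\le d^{1-\delta}$, which proves (a). In (b) and (c), every remaining component contains all but fewer than $m$ points of some cluster. Each cluster has at most one such component, so there are at most $L$ of them. ∎

## Appendix C: MATRIX AND GAUSSIAN INEQUALITIES

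**Lemma C.1** (Restricted invertibility; a case of Theorem 2 in [11]). *If $Z\in\mathbb R^{j\times l}$ satisfies $ZZ^\top=I$, then some $\lfloor j/4\rfloor$ of its columns form a matrix whose least squared singular value is at least $j/(4l)$.*

**Lemma C.2** (A case of Theorem I in [12]). *Let $Z$ have at most $N$ rows and columns, with independent centered rows $w_i$. For an absolute constant $C$,*
$$\mathbb E\|Z\|^2\le C\log^2N\,\Big(\Big\|\sum_i\mathbb Ew_iw_i^\top\Big\|+\mathbb E\max_i\|w_i\|^2\Big).$$

**Lemma C.3.** *Let $G$ have independent $\mathcal N(0,P/d)$ columns, where $P$ is an orthogonal projector. Fix a matrix $W$ and a set $\mathcal V$ of matrices with Frobenius norm at most $z$. With probability at least $1-e^{-u}$,*
$$\sup_{V\in\mathcal V}|\langle V,GW\rangle|\le\frac{\|W\|}{\sqrt d}\Big(w(\mathcal V)+z\sqrt{2u}\Big).$$

*Proof.* For any $V$, the variable $\langle V,GW\rangle$ is Gaussian with standard deviation at most $\|W\|\|V\|_F/\sqrt d$. The Sudakov–Fernique inequality on $\mathcal V\cup-\mathcal V$ bounds the expected supremum by $\|W\|w(\mathcal V)/\sqrt d$. Gaussian concentration gives the deviation term. Both inequalities can be found in [3]. ∎
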